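\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sp}{\mathbb{S}_h}
\newcommand{\oW}{\overline{W}}
\newcommand{\tr}{\mathrm{T}}
\DeclareMathOperator{\Lip}{Lip}

\title{Persistence B-Spline Grids:\\ Sharp Wasserstein and Bottleneck Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from persistence diagrams (PDs) requires vector representations that are stable under
perturbation. The persistence B-spline grid (PBSG) of Dong, Lin and Zhou is obtained from $N$ steps
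of a least-squares iteration on an $h\times h$ control grid. Its known stability theorem concerns the
1-Wasserstein distance, has a coefficient growing like $h^3N^2$, and covers only matchings that avoid
the diagonal. For such matchings we determine the optimal worst-case coefficient, up to absolute
constants, for every $p$-Wasserstein distance, $1\le p\le\infty$. In particular, the bottleneck
coefficient has order $hN$, however many points the PDs have. The upper bounds extend to the
data-dependent step size used in practice. We then show that the PBSG is discontinuous at the
diagonal, and remove this defect by Voronoi weights. The weighted PBSG is Lipschitz for the bottleneck
distance on all finite PDs in a bounded window. Its coefficient is $O(h^2N)$, independent of the
cardinalities and optimal in $N$.
\end{abstract}

\section{Introduction}

Persistent homology records the topological features of a data set in a \emph{persistence diagram}
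(PD), a finite multiset of birth--death pairs. Most learning algorithms take vectors as input, so a PD
must be vectorized, and the vector should change little when the data are perturbed. The choice of
metric matters here. The basic stability theorem of \citet{CEH} controls the bottleneck distance
between PDs, whereas many vectorizations are stable only for the 1-Wasserstein distance. The ratio of
these distances can be as large as the number of points.

The \emph{persistence B-spline grid} (PBSG) of \citet{DLZ} attaches an eminence value to each point of
a PD, fits these values by a bi-cubic spline, and returns the control grid. The fit is computed by
least-squares progressive-iterative approximation (LSPIA). This paper determines how stable the
resulting vector is.

\subsection{Related Work}

\textbf{Stability of PBSG}:
The closest results are the two stability theorems of \citet{DLZ}, which we quote from the arXiv
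version. Both assume that the two PDs have the same number $M$ of points and that an optimal matching
pairs these points with each other. Let $h$ be the grid size, $N$ the number of iterations, and $1/C$
the step size. The theorems give 1-Wasserstein coefficients of order $h^3N^2/\sqrt C$ for local
eminence functions when $C\ge M$, and $h^3N^2$ for global eminence functions when $C\ge M^2$. The
optimal coefficients are left open there, and the implementation uses a smaller, data-dependent $C$.
We know of no later improvement.

\textbf{Other vectorizations}:
Persistence images \citep{Adams}, the scale-space kernel \citep{RHBK} and persistence spheres
\citep{Peg} are 1-Wasserstein stable. \citet{RHBK} showed that a nontrivial additive kernel cannot be
$p$-Wasserstein stable for $p>1$. Non-additive summaries can do better: persistence landscapes are
bottleneck stable \citep{Bub15}, and they are 1-Lipschitz for a family of Wasserstein distances with
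adapted ground metrics \citep{Bub26}. The proofs for landscapes rest on order statistics and do not
apply to a least-squares fit.

\textbf{Iterative regularization}:
LSPIA \citep{DL} is the Landweber iteration for the collocation matrix. Hilbert-norm estimates for
this iteration, including the case of an inexact operator, are classical \citep{Vai,EHN}. Our
Lemma~\ref{lem:spec} and the use of a perturbed recursion come from that theory. What we add are the
$\ell_p$ estimates, the treatment of the varying step size, and lower bounds realized by PDs.

\textbf{Voronoi weights}:
Weighting a least-squares problem by the sizes of Voronoi cells is the adaptive weights method of
irregular sampling \citep{FGS}. \citet{CCM} studied the image of a measure under the nearest-point
projection onto a compact set, and proved that it is $1/2$-H\"older from the Hausdorff distance to
the Wasserstein distance. We use the same construction, but need a Lipschitz estimate for smoother
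test functions (Lemma~\ref{lem:vor}). Its proof uses the identities behind the Voronoi discretization
of the Laplacian \citep{CFL}. Voronoi cells have also served as histogram bins for expected PDs
\citep{ZT}.

\subsection{Contributions of the Present Study}

\begin{itemize}
\item[(1)] For the unmodified PBSG and matchings that avoid the diagonal, we prove stability for
every $1\le p\le\infty$, including the step size used in practice
(Theorems~\ref{thm:loc}--\ref{thm:step}). Table~\ref{tab} lists some cases.
\item[(2)] For all $C\ge M$ we prove matching lower bounds, jointly in $N,h,M,C$ and $p$. We also find
the optimal order for each individual local eminence function. As $N\to\infty$, it is $\sqrt N$ for a
nonzero spline on the given knots and $N$ for every non-spline (Theorem~\ref{thm:sharp}).
\item[(3)] We show that the restriction on matchings cannot be dropped for the unmodified PBSG
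(Proposition~\ref{prop:disc}). With Voronoi weights, bottleneck stability holds with no restriction on
matchings or cardinalities (Theorem~\ref{thm:vor}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Orders of the stability coefficients. Entries marked $\dagger$ are deduced from the case
$p=1$ at the cost of a factor $M$. The first three new bounds are attained.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting} & $p$ & \textbf{Dong et al.} & \textbf{This paper}\\ \hline\hline
Local, $C=M$ & $1$ & $h^3N^2/\sqrt M$ & $hN\sqrt{\min\{N,M\}}/M$\\ \hline
Local, $C=M$ & $\infty$ & $h^3N^2\sqrt M\ ^\dagger$ & $hN$\\ \hline
Global, $C=M^2$ & $\infty$ & $h^3N^2M\ ^\dagger$ & $hN$\\ \hline
Local, practical step size & $\infty$ & not covered & $h^3N$\\ \hline
Voronoi weights, arbitrary PDs & all & not covered & $h^2N$\\ \hline
\end{tabular}
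\end{table}

\section{Background}

This section fixes the notation for splines and for distances between PDs. Norms without a subscript
are Euclidean, Hilbert or spectral norms.

\subsection{B-Spline Function}

Let $h\ge4$, $n=h-3$ and $Q=[0,1]^2$. Let $B_1,\dots,B_h$ be the cubic B-splines on the knots
\[
0,0,0,0,\ \tfrac1n,\dots,\tfrac{n-1}n,\ 1,1,1,1,
\]
and let $\Sp$ be their span. We use the following standard facts \citep{PT}. The $B_i$ are
nonnegative $C^2$ functions with sum one. On each knot interval only four consecutive ones are
nonzero, and they span the cubic polynomials there. We have $B_1(s)=\max\{1-ns,0\}^3$ and $B_h(1)=1$.
Finally, $s=\sum_i\bar s_iB_i(s)$, where the Greville abscissae satisfy $0\le\bar s_i\le2/n$ for
$i\le4$.

Put $\bb(s)=(B_i(s))_{i=1}^h$ and $\bb(s,t)=\bb(s)\otimes\bb(t)$. The spline with control vector
$v\in\mathbb R^{h^2}$ is $S_v(u)=\langle\bb(u),v\rangle$, $u\in Q$. Differentiating a spline of degree
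$k$ replaces its coefficients by their consecutive differences, multiplied by factors of at most $kn$.
Hence
\begin{equation}\label{eq:basis}
\tfrac12\le\|\bb(s)\|\le1,\qquad \|\bb'(s)\|\le3\sqrt2\,n,\qquad \|\bb''(s)\|\le12\sqrt2\,n^2 .
\end{equation}
For a function $f$ with Lipschitz gradient, write $[f]=\sup\|\nabla f\|+\Lip(\nabla f)$. By
\eqref{eq:basis}, there is an absolute constant $c_1$ such that
\begin{equation}\label{eq:spline}
|S_v|\le\|v\|,\qquad |\partial_sS_v|\le3\sqrt2\,n\|v\|,\qquad [S_v]\le c_1n^2\|v\| .
\end{equation}

\subsection{Persistence Diagrams}\label{sec:pd}

A PD is a finite multiset $D=\{P_l=(x_l,y_l)\}_{l=1}^M$ with $x_l<y_l$. A matching of $D$ and $D'$
pairs some of their points and sends the others to the diagonal. The distance $W_p(D,D')$ is the least
$\ell_p$ norm of the list of $\ell_\infty$ displacements of a matching. The case $p=\infty$ is the
bottleneck distance, and $W_\infty\le W_p$.

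If both PDs have $M$ points, let $\oW_p(D,D')$ be the same minimum over the matchings that do not use
the diagonal. The standing assumption of \citet{DLZ} is that $W_1=\oW_1$.

A Lipschitz bound for all pairs with $W_p=\oW_p$ is equivalent to the same bound in terms of $\oW_p$
for all pairs of $M$-point PDs. Indeed, move the points linearly along a $\oW_p$-optimal matching. They
stay a positive distance from the diagonal, so $W_p=\oW_p$ on all sufficiently short steps, and we can
sum over these steps.

\section{Method and Algorithm}

We recall the PBSG in Sections~\ref{sec:emin} and~\ref{sec:pbsg}, and introduce its weighted version
in Section~\ref{sec:weighted}.

\begin{assumption}
Numbers $x_0\in\mathbb R$ and $m>0$ are fixed, and every point of every PD satisfies
$x_0\le x\le x_0+m$ and $y-x\le m$.
\end{assumption}

\subsection{Coordinate Transformation and Eminence Functions}\label{sec:emin}

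We identify $P=(x,y)$ with $u=(s,t)=((x-x_0)/m,(y-x)/m)\in Q$. The diagonal becomes
$Q_0=[0,1]\times\{0\}$. Distances between PDs are always measured in the original coordinates. The
\emph{eminence vector} $z\in\mathbb R^M$ is defined in one of two ways.

\textbf{Local eminence function}:
$z_l=\cE(y_l-x_l)$, where $\cE:[0,m]\to\mathbb R$ is Lipschitz. We write $e(t)=\cE(mt)$.

\textbf{Global eminence function}:
$z_l=\sum_{j=1}^M(y_j-x_j)\cK(P_l-P_j)$, where $\cK:\mathbb R^2\to\mathbb R$ is bounded and Lipschitz.

\subsection{Persistence B-Spline Grid}\label{sec:pbsg}

Let $B$ be the $M\times h^2$ matrix with rows $\bb(u_l)^\tr$, and let $C_*(D)$ be its largest column
sum. Every row has sum one, so
\begin{equation}\label{eq:cstar}
\|B\|^2\le C_*(D),\qquad M/h^2\le C_*(D)\le M .
\end{equation}

\begin{definition}[\citealp{DLZ}]
For $N\ge1$ and $C\ge C_*(D)$, the \emph{vector of PBSG} $v_N(D)$ is the $N$th term of
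\begin{equation}\label{eq:iter}
v_0=0,\qquad r_k=z-Bv_k,\qquad v_{k+1}=v_k+C^{-1}B^\tr r_k .
\end{equation}
\end{definition}

The implementation of \citet{DLZ} takes $C=C_*(D)$. We call this the \emph{practical step size}.

\subsection{Voronoi-Weighted PBSG}\label{sec:weighted}

Let $\chi(s,t)=4\sin^2(\pi s)\sin^2(\pi t)$ on $Q$, and $\chi=0$ elsewhere. This is a $C^1$ probability
density with
\begin{equation}\label{eq:fisher}
\int_Q\|\nabla\chi\|^2/\chi=8\pi^2 .
\end{equation}
For a nonempty compact set $X\subset Q$, almost every point of the plane has a unique nearest point in
$X$. Let $\nu_X$ be the image of $\chi(u)\,du$ under this projection. If $X_i\to X$ in the Hausdorff
distance, the projections converge almost everywhere, so $\nu_{X_i}\to\nu_X$ weakly. For a PD with
points $u_1,\dots,u_M$, define the probability measure
\begin{equation}\label{eq:mu}
\mu_D=2^{-M}\sum_{I\subset\{1,\dots,M\}}\nu_{Q_0\cup\{u_l:\ l\in I\}} .
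\end{equation}
Thus we keep the diagonal, keep each point independently with probability $1/2$, and take the expected
Voronoi masses. The subsets need not be enumerated. Given $u=(s,t)$, list the points of $D$ that are
closer to $u$ than $Q_0$ is, in order of distance. The $i$th receives the fraction $2^{-i}$ of
$\chi(u)\,du$, and the remainder goes to $(s,0)$. The measure $\mu_D$ determines $D$, including
multiplicities (Lemma~\ref{lem:inj}).

Both kinds of eminence function are described by a kernel $G$ on $Q\times Q$. Take $G(u,u')=e(t)$ in
the local case and $G(u,u')=(y'-x')\cK(P-P')$ in the global case, and put
$z_D(u)=\int G(u,u')\,d\mu_D(u')$. In the local case $z_D(u)=e(t)$ as before. In the global case the
sum over the PD has become a weighted sum.

\begin{definition}
The \emph{vector of Voronoi-weighted PBSG} $\widehat v_N(D)$ is the $N$th term of
\begin{equation}\label{eq:witer}
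v_0=0,\qquad r_k=z_D-S_{v_k},\qquad v_{k+1}=v_k+\int r_k(u)\,\bb(u)\,d\mu_D(u).
\end{equation}
\end{definition}

In the local case, replacing $\mu_D$ by the uniform probability measure on the points gives back
\eqref{eq:iter} with $C=M$.

\section{Stability of Vectorizing Representation}\label{sec:stab}

The argument has four steps.
\begin{itemize}
\item[(1)] We bound the change in the eminence values and in the rows of $B$.
\item[(2)] We estimate how LSPIA responds to such changes.
\item[(3)] We deduce the stability of local and global PBSG.
\item[(4)] We treat matchings that use the diagonal.
\end{itemize}
Let $1\le p\le\infty$ and $1/p+1/q=1$. Put
\[
T=NM/C,\qquad \kappa=\min\{M,\max\{1,T\}\},\qquad \gamma=\max\{1/p-1/2,\,0\}.
\]
The stability coefficients will be expressed through
\begin{equation}\label{eq:rates}
\Lambda_p=T\,\kappa^\gamma M^{-1/p},\qquad \Gamma_p=\min\{T,\sqrt T\}\,\kappa^\gamma M^{-1/p}.
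\end{equation}
Both increase with $T$, and $\Gamma_p\le\Lambda_p\le T$ and $\sqrt T\,\Gamma_p\le\Lambda_p$.

Until Section~\ref{sec:all}, $D$ and $D'$ have $M$ points each, and primes mark the objects attached to
$D'$. We number the points so that $\delta_l=\|P_l-P_l'\|_\infty$ satisfies
$\|\delta\|_p=\oW_p(D,D')$. Let $\alpha_l$ be the Euclidean norm of the $l$th row of $B-B'$.

\subsection{Stability of Eminence Values and Collocation Matrices}

\begin{lemma}\label{lem:data}
We have $\|\alpha\|_p\le13(n/m)\|\delta\|_p$. In the local case,
\[
\|z\|_\infty\le\|\cE\|_\infty,\qquad \|z-z'\|_p\le2\Lip(\cE)\|\delta\|_p .
\]
In the global case,
\[
\|z\|_\infty\le mM\|\cK\|_\infty,\qquad
\|z-z'\|_p\le2M\bigl(\|\cK\|_\infty+\sqrt2\,m\Lip(\cK)\bigr)\|\delta\|_p .
\]
\end{lemma}

\begin{proof}
We have $|s_l-s_l'|\le\delta_l/m$ and $|t_l-t_l'|\le2\delta_l/m$. This gives the local estimate and,
by \eqref{eq:basis}, $\alpha_l\le9\sqrt2(n/m)\delta_l$. The bounds on $\|z\|_\infty$ are immediate. In
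the global case,
\[
|z_l-z_l'|\le\sum_j\bigl(2\|\cK\|_\infty\delta_j+\sqrt2\,m\Lip(\cK)(\delta_l+\delta_j)\bigr).
\]
Take the $\ell_p$ norm in $l$ and use $M^{1/p}\|\delta\|_1\le M\|\delta\|_p$.
\end{proof}

\subsection{Stability of LSPIA}

We begin with standard properties of the Landweber iteration. They also apply to \eqref{eq:witer},
with $C=1$ and $Bv=S_v\in L^2(\mu_D)$.

\begin{lemma}\label{lem:spec}
Let $B$ be a linear map from $\mathbb R^{h^2}$ to a Hilbert space, with adjoint $B^\tr$ and
$\|B\|^2\le C$. Put $R=\mathrm{Id}-B^\tr B/C$. The iteration \eqref{eq:iter} has the following
properties.
\begin{itemize}
\item[(1)] $\|R\|\le1$, and $\sum_{k\ge0}\|BR^k\xi\|^2\le C\|\xi\|^2$ for all $\xi$.
\item[(2)] $\|r_k\|\le\|z\|$, $\|Bv_k\|\le\|z\|$, $\|v_k\|\le\sqrt{k/C}\,\|z\|$, and
$\sup_k\|v_k\|<\infty$.
\item[(3)] If $z=Bw$, then $w-v_k=R^kw$ and $\|r_N\|^2\le C\|w\|^2/(2N)$.
\end{itemize}
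\end{lemma}

\begin{proof}
The component of $z$ orthogonal to the range of $B$ stays in the residual. For a singular value
$\sqrt{C\lambda}$ of $B$, where $0<\lambda\le1$, the operator $R$ acts as $1-\lambda$, and the
component of $v_k$ is that of $z$ multiplied by $(1-(1-\lambda)^k)/\sqrt{C\lambda}$. The identity in
(3) follows by induction. The other claims follow from
\[
\sum_{k\ge0}\lambda(1-\lambda)^{2k}\le1,\qquad 1-(1-\lambda)^k\le\min\{1,\sqrt{k\lambda}\},\qquad
\lambda(1-\lambda)^j\le\frac1{j+1}.\qedhere
\]
\end{proof}

The rows of a collocation matrix have norm at most one. This lets us pass from $\ell_2$ to $\ell_q$.

\begin{lemma}\label{lem:lq}
If $C\ge C_*(D)$, then $C^{-1}\sum_{k<N}\|BR^k\xi\|_q\le\Gamma_p\|\xi\|$ for all $\xi$.
\end{lemma}

\begin{proof}
Let $\|\xi\|=1$ and $a_k=BR^k\xi$, and denote the left side by $\Sigma$. We have $\|a_k\|_\infty\le1$
and $\sum_k\|a_k\|^2\le C$. Hence $C^{-1}\sum_{k<N}\|a_k\|\le\sqrt{N/C}=\sqrt{T/M}$. There are four
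cases.
\begin{itemize}
\item If $T\le1$, then $\|a_k\|_q\le M^{1/q}$ gives $\Sigma\le TM^{-1/p}$.
\item If $T\ge1$ and $p\ge2$, then $\|a_k\|_q\le M^{1/2-1/p}\|a_k\|$ gives
$\Sigma\le\sqrt T M^{-1/p}$.
\item If $T\ge M$ and $p<2$, then $\|a_k\|_q\le\|a_k\|$ gives $\Sigma\le\sqrt{T/M}$.
\item If $1\le T\le M$ and $p<2$, then $\|a_k\|_q\le\|a_k\|^{2/q}$ and H\"older's inequality give
$\Sigma\le C^{-1}N^{1/p}C^{1/q}=(T/M)^{1/p}$.
\end{itemize}
In each case the bound equals $\Gamma_p$.
\end{proof}

The next lemma is the main estimate for the unweighted iteration.

\begin{lemma}\label{lem:core}
Let $C\ge\max\{C_*(D),C_*(D')\}$ and $\|z\|_\infty,\|z'\|_\infty\le E$. Then
\begin{equation}\label{eq:core}
\|v_N-v_N'\|\le3E\Lambda_p\|\alpha\|_p+\Gamma_p\|z-z'\|_p .
\end{equation}
If $z=Bw$ and $z'=B'w$ for the same $w$, then also $\|v_N-v_N'\|\le2\|w\|\Gamma_p\|\alpha\|_p$.
\end{lemma}

\begin{proof}
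Put $d_k=v_k-v_k'$ and $f_k=z-z'-(B-B')v_k'$. Then $r_k-r_k'=f_k-Bd_k$, so
\[
d_{k+1}=Rd_k+C^{-1}\bigl((B-B')^\tr r_k'+B^\tr f_k\bigr),\qquad d_0=0.
\]
Let $\xi$ be a unit vector and $\xi_k=R^{N-1-k}\xi$. Since $\|(B-B')a\|_p\le\|\alpha\|_p\|a\|$ for every
vector $a$, H\"older's inequality and Lemma~\ref{lem:lq} give
\begin{equation}\label{eq:dual}
\begin{aligned}
\langle\xi,d_N\rangle
&=\frac1C\sum_{k<N}\bigl(\langle(B-B')\xi_k,r_k'\rangle+\langle B\xi_k,f_k\rangle\bigr)\\
&\le\frac{\|\alpha\|_p}C\sum_{k<N}\|r_k'\|_q+\Gamma_p\max_{k<N}\|f_k\|_p .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:spec}(2), $\|r_k'\|\le\sqrt M E$ and $\|v_k'\|\le\sqrt T E$. Therefore
\[
\|r_k'\|_\infty\le\min\{\sqrt M,\,1+\sqrt T\}E\le2\sqrt\kappa\,E .
\]
It follows that $\|r_k'\|_q\le2EM^{1/q}\kappa^\gamma$. For $q\le2$ this is H\"older's inequality, and
for $q>2$ we use $\|r\|_q\le\|r\|^{2/q}\|r\|_\infty^{1-2/q}$. The first term of \eqref{eq:dual} is thus
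at most $2E\Lambda_p\|\alpha\|_p$. Moreover, $\|f_k\|_p\le\|z-z'\|_p+\sqrt T E\|\alpha\|_p$. This proves
\eqref{eq:core}.

Under the last hypothesis, $r_k'=B'(R')^kw$ and $f_k=(B-B')(R')^kw$. By Lemma~\ref{lem:lq}, each term
of \eqref{eq:dual} is then at most $\|w\|\Gamma_p\|\alpha\|_p$.
\end{proof}

With the practical step size, the two PDs use different values of $C$. Because B-splines have local
support, this costs only a constant factor.

\begin{lemma}\label{lem:step}
Suppose that each PD uses its own practical step size. Then \eqref{eq:core} holds with $101$ in place
of $3$, where $\Lambda_p$ and $\Gamma_p$ are evaluated at $C=\min\{C_*(D),C_*(D')\}$.
\end{lemma}

The proof is in Appendix~\ref{app:A}.

\subsection{Stability of PBSG}

\begin{theorem}[Stability for Local Eminence Function]\label{thm:loc}
Let $1\le p\le\infty$ and $C\ge\max\{C_*(D),C_*(D')\}$, which holds in particular if $C\ge M$. Then
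\[
\|v_N(D)-v_N(D')\|\le C_{loc}\,\oW_p(D,D'),\qquad
C_{loc}=39\,\frac nm\,\|\cE\|_\infty\Lambda_p+2\Lip(\cE)\,\Gamma_p .
\]
If $e\in\Sp$ and $w$ is the control vector of $(s,t)\mapsto e(t)$, then $C_{loc}$ may be replaced by
$26(n/m)\|w\|\Gamma_p$.
\end{theorem}

\begin{proof}
Insert the local bounds of Lemma~\ref{lem:data} into Lemma~\ref{lem:core}. If $e\in\Sp$, then $z=Bw$
and $z'=B'w$, so the last assertion of Lemma~\ref{lem:core} applies.
\end{proof}

\begin{theorem}[Stability for Global Eminence Function]\label{thm:glob}
Under the same conditions on $p$ and $C$, we have $\|v_N(D)-v_N(D')\|\le C_{glob}\,\oW_p(D,D')$, where
\[
C_{glob}=39\,nM\|\cK\|_\infty\Lambda_p+2M\bigl(\|\cK\|_\infty+\sqrt2\,m\Lip(\cK)\bigr)\Gamma_p .
\]
\end{theorem}

\begin{proof}
Insert the global bounds of Lemma~\ref{lem:data} into \eqref{eq:core}.
\end{proof}

\begin{theorem}[Stability for the Practical Step Size]\label{thm:step}
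If each PD uses its own practical step size, the bounds with $C_{loc}$ and $C_{glob}$ hold with $1313$
in place of $39$ and with $T=h^2N$ in \eqref{eq:rates}.
\end{theorem}

\begin{proof}
Use Lemmas~\ref{lem:data} and~\ref{lem:step}, and note that $NM/C\le h^2N$ by \eqref{eq:cstar}.
\end{proof}

If $C\ge M$, then $\Lambda_p\le N$, and if $C\ge M^2$, then $M\Lambda_p\le N$. Under the hypotheses of
\citet{DLZ}, both coefficients are therefore $O(hN)$ for every $p$, uniformly in $M$. For $p=1$ and
$C\ge M$, we also have $\Lambda_1\le N/\sqrt C$ and $M\Lambda_1\le N^{3/2}$. So the local bound keeps
the factor $1/\sqrt C$ of the earlier theorem, and the global bound is uniform in $M$ already for
$C\ge M$.

\subsection{Stability on the Whole Space of PDs}\label{sec:all}

A point close to the diagonal costs almost nothing in $W_p$, but it contributes a full row to $B$. For
this reason $\oW_p$ cannot be replaced by $W_p$ above. The following proposition applies, for example,
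to the sigmoidal function chosen by \citet{DLZ}.

\begin{proposition}\label{prop:disc}
Let $N\ge2$ and $C\ge2$, and suppose that $e(t_0)\ne0$ for some $t_0\in(0,1/n)$. There are two-point
PDs $D_\varepsilon,D_\varepsilon'$ such that $W_1(D_\varepsilon,D_\varepsilon')\to0$ as
$\varepsilon\to0$, while $v_N(D_\varepsilon)-v_N(D_\varepsilon')$ has a nonzero limit.
\end{proposition}

The proof is in Appendix~\ref{app:A}. We turn to the weighted grid. The mass of a single Voronoi cell
is not a Lipschitz function of the sites, since the edge between two close sites can turn very fast.
These changes cancel when a smooth function is integrated. Write $\|f\|_\nu$ for the norm of
$L^2(\nu)$.

\begin{lemma}\label{lem:vor}
Let $X(\theta)\subset Q$ consist of finitely many points that move linearly in $\theta$, with speeds at
most $\tau$ and without collisions. Put $\nu=\nu_{X(\theta)}$. The masses of the points are $C^1$
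functions of $\theta$, and for all $f,g:Q\to\mathbb R$ with Lipschitz gradients,
\begin{equation}\label{eq:vor}
\Bigl|\frac d{d\theta}\int fg\,d\nu\Bigr|\le60\,\tau\bigl(\|f\|_\nu\,[g]+[f]\,\|g\|_\nu\bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:A}. The constant depends neither on the number of points nor on
their separation. The $L^2(\nu)$ norms on the right are what yields linear growth in $N$ below.

\begin{theorem}[Bottleneck Stability of Voronoi-Weighted PBSG]\label{thm:vor}
Suppose that the kernel $G$ has a Lipschitz gradient. For any two PDs $D,D'$, of any cardinalities,
\[
\|\widehat v_N(D)-\widehat v_N(D')\|
\le\frac{120\sqrt5}m\Bigl(c_1n^2N\|G\|_\infty+\sqrt N\,[G]\Bigr)W_\infty(D,D'),
\]
where $c_1$ is the absolute constant in \eqref{eq:spline}. The same bound holds for every $W_p$.
\end{theorem}

\begin{proof}
\emph{Step 1: moving finite configurations.}
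Let $\mu=\mu_\theta$ be an average of finitely many measures as in Lemma~\ref{lem:vor}. By concavity of
the square root, \eqref{eq:vor} holds for $\mu$ as well. Run \eqref{eq:witer} with $\mu$ and with
$z=\int G(\cdot,u')\,d\mu(u')$. Dots denote derivatives in $\theta$, and $\dot\mu(F)$ denotes the
derivative of $\int F\,d\mu_\theta$ with the function $F$ held fixed. Differentiating the iteration
gives
\[
\dot v_{k+1}=R\dot v_k+\dot\mu(r_k\bb)+\int\dot z\,\bb\,d\mu,\qquad
R=\mathrm{Id}-\int\bb\bb^\tr d\mu .
\]
For a unit vector $\xi$, let $\psi_k$ be the spline with control vector $R^{N-1-k}\xi$. Then
\[
\langle\xi,\dot v_N\rangle=\sum_{k<N}\Bigl(\dot\mu(\psi_kr_k)+\int\psi_k\dot z\,d\mu\Bigr).
\]
Lemma~\ref{lem:spec} and \eqref{eq:spline} give
\[
\sum_{k<N}\|\psi_k\|_\mu\le\sqrt N,\quad [\psi_k]\le c_1n^2,\quad \|r_k\|_\mu\le\|G\|_\infty,\quad
[r_k]\le[G]+c_1n^2\sqrt N\|G\|_\infty .
\]
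Also, \eqref{eq:vor} with $f=1$ and $g=G(u,\cdot)$ gives $|\dot z(u)|\le60\tau[G]$. Applying
\eqref{eq:vor} to each product $\psi_kr_k$ and summing, we obtain
\begin{equation}\label{eq:speed}
\|\dot v_N\|\le120\,\tau\bigl(c_1n^2N\|G\|_\infty+\sqrt N\,[G]\bigr).
\end{equation}

\emph{Step 2: arbitrary PDs.}
Take an optimal bottleneck matching. For each point $(s,t)$ sent to the diagonal, add a partner $(s,0)$
to the other PD. Points of $Q_0$ do not change the measure \eqref{eq:mu}. We obtain lists $(u_l)$ and
$(u_l')$ of equal length, with
\[
\|u_l-u_l'\|\le\tau_0:=\sqrt5\,W_\infty(D,D')/m .
\]
Replace $Q_0$ by a finite $\varepsilon$-dense subset $Y$, whose points do not move. Perturb every $u_l$
and $u_l'$ by at most $\varepsilon$ inside $Q$, so that the points
$u_l(\theta)=(1-\theta)u_l+\theta u_l'$ meet neither each other nor $Y$. Almost every perturbation has
this property: a collision forces the initial and final difference vectors of two points to be
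linearly dependent, which is a nontrivial polynomial condition.

Let $\mu_\theta$ be the average of $\nu_{Y\cup\{u_l(\theta):\,l\in I\}}$ over all index sets $I$.
Integrate \eqref{eq:speed} over $0\le\theta\le1$, with $\tau=\tau_0+2\varepsilon$. As
$\varepsilon\to0$, the measures $\mu_0$ and $\mu_1$ converge weakly to $\mu_D$ and $\mu_{D'}$. The
vector $v_N$ is a polynomial in the entries of $\int\bb\bb^\tr d\mu$ and
$\iint G(u,u')\bb(u)\,d\mu(u)\,d\mu(u')$, so it converges too. This proves the bound, and the last
assertion follows from $W_\infty\le W_p$.
\end{proof}

\section{Sharpness of Stability Coefficients}\label{sec:sharp}

Section~\ref{sec:sharp1} gives matching lower bounds for the original PBSG, and
Section~\ref{sec:sharp2} treats the weighted one. We write $a\gtrsim b$ if $a\ge cb$ for a constant
$c>0$, and $a\asymp b$ if also $b\gtrsim a$.

\subsection{Optimal Coefficients of PBSG}\label{sec:sharp1}

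Let $C\ge M$, and let $C_{opt}$ be the least constant such that
$\|v_N(D)-v_N(D')\|\le C_{opt}\oW_p(D,D')$ for all $M$-point PDs. By Section~\ref{sec:pd}, it is also
the least constant for the pairs with $W_p=\oW_p$.

We move points along lines $t=\mathrm{const}$, which preserves local eminence values. If the
displacements are a small multiple of these values, a steep affine function of $s$ interpolates the
data, and the fit is forced to be steep too. Moving some points a little further then flattens it.

\begin{lemma}\label{lem:level}
Let $t_1,\dots,t_J\in(0,1]$ be distinct, and let $M=M_1+\dots+M_J\ge8J$ with
$M_j\ge\lfloor M/J\rfloor$. Suppose that, in every PD having $M_j$ points on the line $t=t_j$ for each
$j$, the points on that line have the same fixed eminence value $\zeta_j$. Assume that
$E=\max_j|\zeta_j|>0$, and put
\[
\rho=E^{-1}\min_{g\in\Sp}\max_j|\zeta_j-g(t_j)|\in[0,1].
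\]
\begin{itemize}
\item[(1)] If $\rho>0$, then $C_{opt}\gtrsim(n/m)E\Lambda_p$, with a constant depending only on $J$ and
$\rho$.
\item[(2)] If $J=1$, then $C_{opt}\gtrsim(n/m)E\Gamma_p$, with an absolute constant.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:B}.

\begin{theorem}[Optimal Stability Coefficients]\label{thm:sharp}
The following hold uniformly in $N\ge1$, $C\ge M$ and $1\le p\le\infty$.
\begin{itemize}
\item[(1)] For a local eminence function with $e\notin\Sp$, we have $C_{opt}\asymp\Lambda_p$ for
$M\ge8(h+1)$.
\item[(2)] For a local eminence function with $0\ne e\in\Sp$, we have $C_{opt}\asymp\Gamma_p$ for
$M\ge8$.
\item[(3)] For the sigmoidal function $e(t)=1/(1+\exp(-nt))$, we have
$C_{opt}\asymp C_{loc}\asymp(n/m)\Lambda_p$ for $M\ge40$.
\item[(4)] For $\cK(x,y)=\cos(8\pi n(y-x)/m)$, we have $C_{opt}\asymp C_{glob}\asymp nM\Lambda_p$ for
$M\ge40$.
\end{itemize}
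The constants in (1) and (2) depend only on $h$, $m$ and $\cE$. Those in (3) and (4) are absolute.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:loc} and~\ref{thm:glob}. For the lower bounds we apply
Lemma~\ref{lem:level}.

(1) The functions $e,B_1,\dots,B_h$ are linearly independent on $(0,1]$. They therefore remain
independent on some set of $J=h+1$ points, and there $\rho>0$.

(2) Take $J=1$ and $|e(t_1)|\ge\|\cE\|_\infty/2$.

(3) Fix five numbers $a_j\in(0,1]$ at which no cubic polynomial interpolates $1/(1+\exp(-a))$, and let
$t_j=a_j/n$. These lie in the first knot interval. Hence $\rho$ is a positive absolute constant, and
$E\ge1/2$.

(4) Take $t_j=1-(j-1)/(8n)$ for $1\le j\le5$, and $M_2=\dots=M_5=\lfloor M/5\rfloor$. Then
$\zeta_j=(-1)^{j-1}E$, where
\[
E=m\sum_i(-1)^{i-1}M_it_i\ge\tfrac34m\lfloor M/5\rfloor .
\]
All the $t_j$ lie in the last knot interval, and a cubic cannot change sign four times. Hence $\rho=1$.
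\end{proof}

The argument for (2) shows that $C_{opt}\gtrsim(n/m)\|\cE\|_\infty\Gamma_p$ for every local eminence
function and $M\ge8$, with an absolute constant. Thus no nonzero choice of $\cE$ avoids linear growth
in $h$ or gives a coefficient that is bounded in $N$.

\subsection{Optimal Growth for the Weighted PBSG}\label{sec:sharp2}

\begin{theorem}\label{thm:sharpvor}
Fix $h$, $m$ and a local eminence function with $e\notin\Sp$. For all sufficiently large $N$, the
Lipschitz constant of $\widehat v_N$ for $W_\infty$ is $\gtrsim N$.
\end{theorem}

\begin{proof}
All constants in this proof are independent of $N$ and $\varepsilon$. As above, choose
$t_1,\dots,t_J\in(0,1]$ with $\rho_0=\min_{g\in\Sp}\max_j|e(t_j)-g(t_j)|>0$. Choose $\lambda$ so that
all the numbers $a_j=\lambda+(e(t_j)-e(0))/t_j$ are positive, and let
$D_\varepsilon=\{(\varepsilon a_j,t_j)\}_{j=1}^J$.

The polynomial $e(0)+t(s/\varepsilon-\lambda)$ equals $e(t)$ on $D_\varepsilon\cup Q_0$, and its control
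vector has norm $O(1/\varepsilon)$. For small $\varepsilon$, the mass of the $j$th point in
$\mu_{D_\varepsilon}$ is at least half the $\chi$-mass of a fixed disc about $(0,t_j)$. By
Lemma~\ref{lem:spec}(3), the residual at each point is $O(1/(\varepsilon\sqrt N))$. Take
$\varepsilon=A/\sqrt N$, with $A$ so large that these residuals are at most $\rho_0/2$.

The fitted spline $S$ satisfies $S(0,\cdot)\in\Sp$. Hence
$|S(\varepsilon a_j,t_j)-S(0,t_j)|\ge\rho_0/2$ for some $j$, and \eqref{eq:spline} gives
$\|\widehat v_N(D_\varepsilon)\|\gtrsim\sqrt N$. On the other hand, $\widehat v_N(D_0)$ is bounded by
Lemma~\ref{lem:spec}(2), and $W_\infty(D_\varepsilon,D_0)=O(1/\sqrt N)$.
\end{proof}

\section{Discussion}

For matchings that avoid the diagonal and $C\ge M$, the worst-case stability coefficient of the PBSG is
now known up to absolute constants in every Wasserstein distance. It grows without bound in $N$. The
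nearly constant coefficients that \citet{DLZ} observed on random PDs therefore do not describe the
worst case. Theorem~\ref{thm:sharp} also gives a reason to prefer a spline eminence function, such as a
linear one: it lowers the growth from $N$ to $\sqrt N$.

Stability on the whole space of PDs requires a change in the construction, and Voronoi weights provide
it for the bottleneck distance. We have not shown that the factor $h^2$ for the weighted grid, or $h^3$
for the practical step size, is optimal. We have also not tested the classification accuracy of the
weighted grid.

\appendix

\section{Appendix: Lemmas and Proofs in Sections 3 and 4}\label{app:A}

\begin{lemma}\label{lem:inj}
If $\mu_D=\mu_{D'}$, then $D=D'$.
\end{lemma}

\begin{proof}
The atoms of $\mu_D$ outside $Q_0$ are the distinct points of $D$, so the two PDs can differ only in
multiplicities. Suppose that the set $U$ of points with larger multiplicity in $D$ is nonempty. Couple
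the random selections in \eqref{eq:mu} by making the same choice for the common copies. Then $D$ keeps
every point of $U$ that $D'$ keeps, and $D'$ keeps every point outside $U$ that $D$ keeps. The Voronoi
mass of $U$ is thus at least as large for $D$ as for $D'$. With positive probability $D$ keeps a point
of $U$ and $D'$ keeps none. Hence $\mu_D(U)>\mu_{D'}(U)$, a contradiction. Exchanging $D$ and $D'$
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By symmetry, let $C=C_*(D)\le C'=C_*(D')$. Lemma~\ref{lem:core} applies to both PDs with parameter
$C'$, and its bound only increases when evaluated at $C$. It remains to compare the vectors $v^C$ and
$v^{C'}$ obtained from $D$ with the two parameters.

For a positive singular value $a$ of $B$, for $c\ge C$, and with $\lambda=a^2/c$,
\[
\Bigl|\frac\partial{\partial c}\,\frac{1-(1-a^2/c)^N}a\Bigr|
=Nc^{-3/2}\sqrt\lambda\,(1-\lambda)^{N-1}\le\sqrt N\,c^{-3/2}.
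\]
Integrating from $C$ to $C'$ and using $\|z\|\le\sqrt M E$, we get
\[
\|v^C-v^{C'}\|\le2E\sqrt T\,\bigl(1-\sqrt{C/C'}\bigr)\le2E\sqrt T\,\frac{C'-C}{C'} .
\]
Choose a column of $B'$ with sum $C'$, and let $I$ be the set of rows in which it is nonzero. The same
column of $B$ has sum at most $C$, so
\[
C'-C\le\sum_{l\in I}\alpha_l\le|I|^{1-1/p}\|\alpha\|_p .
\]
Each row of $B'$ in $I$ has sum one and is supported in the at most $7\times7$ columns whose two
indices differ from those of the chosen column by at most $3$. Thus $|I|\le49C'$. Also $T\ge1$ by
\eqref{eq:cstar}, so $|I|\ge\max\{1,C'\}\ge\max\{1,M/T\}=M/\kappa$. Therefore
\[
\|v^C-v^{C'}\|\le98E\sqrt T\,(\kappa/M)^{1/p}\|\alpha\|_p\le98E\Lambda_p\|\alpha\|_p ,
\]
where the last step uses $1\le\kappa\le T$ and $1/p-\gamma\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
In the coordinates $(s,t)$, take $D_\varepsilon=\{(0,t_0),(0,\varepsilon)\}$ and
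$D_\varepsilon'=\{(0,t_0),(1,\varepsilon)\}$. Then $W_1\le m\varepsilon$. The two vectors converge to
the vectors $v,v'$ given by \eqref{eq:iter} at $\varepsilon=0$. The row $\bb(1,0)$ is a unit vector
orthogonal to $\bb(0,t_0)$ and $\bb(0,0)$. Hence
\[
\langle v,\bb(1,0)\rangle=0,\qquad \langle v',\bb(1,0)\rangle=\bigl(1-(1-1/C)^N\bigr)e(0).
\]
This settles the case $e(0)\ne0$.

If $e(0)=0$, then $v'$ is a multiple of $\bb(0,t_0)$. We have $v=C^{-1}B^\tr F(H)z$, where
$H=BB^\tr/C$ and $F(\lambda)=\sum_{k<N}(1-\lambda)^k$. Since $H_{21}=B_1(t_0)/C>0$, the $2\times2$
matrix $H$ has distinct eigenvalues $\lambda_1,\lambda_2\in[0,1]$. The function $F$ is strictly
decreasing on $[0,1]$, so
\[
F(H)_{21}=\frac{F(\lambda_1)-F(\lambda_2)}{\lambda_1-\lambda_2}\,H_{21}\ne0 .
\]
The rows $\bb(0,t_0)$ and $\bb(0,0)$ are independent, and the coefficient of the second one in $v$ is
$C^{-1}F(H)_{21}e(t_0)\ne0$. Thus $v\ne v'$.
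\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vor}]
Rescale $\theta$ so that $\tau=1$. Let $u_i$ be the points, $V_i\subset\mathbb R^2$ their Voronoi
cells, and $\omega_i=\int_{V_i}\chi$. Put
\[
F_{ij}=V_i\cap V_j,\qquad a_{ij}=\|u_j-u_i\|,\qquad \mathbf n_{ij}=(u_j-u_i)/a_{ij},\qquad
\varphi_i(u)=\langle u-u_i,\dot u_i\rangle .
\]
Integrals over $F_{ij}$ are with respect to length. We write $f_i=f(u_i)$. On $Q$ we have
$|\varphi_i|\le\sqrt2$ and $\|\nabla\varphi_i\|\le1$.

\emph{Step 1: variation of the masses.}
The indicator of $V_i$ is the product of the indicators of the half-planes
$\|u-u_i\|\le\|u-u_j\|$, $j\ne i$. Their boundary lines are pairwise distinct. Differentiating the
equation of the $j$th line shows that its velocity in the direction $\mathbf n_{ij}$ is
$(\varphi_i-\varphi_j)/a_{ij}$. Varying one factor at a time gives the usual moving-boundary formula
\[
\dot\omega_i=\sum_{j\ne i}\frac1{a_{ij}}\int_{F_{ij}}(\varphi_i-\varphi_j)\chi .
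\]
The right side is continuous in $\theta$, because two distinct lines share at most one point. Define
\[
L_i(g,\beta)=\sum_{j\ne i}\frac{g_j-g_i}{a_{ij}}\int_{F_{ij}}\beta .
\]
Exchanging $i$ and $j$ in the terms that contain $\varphi_j$, we find
\begin{equation}\label{eq:var}
\frac d{d\theta}\int fg\,d\nu
=\sum_i\omega_i\langle\nabla(fg)(u_i),\dot u_i\rangle-\sum_iL_i(fg,\varphi_i\chi).
\end{equation}

\emph{Step 2: an estimate on each cell.}
Let $\Omega_i=\int_{V_i}(2\chi+\sqrt2\,\|\nabla\chi\|)$. On $F_{ij}$ we have
$\langle u-u_i,\mathbf n_{ij}\rangle=a_{ij}/2$. For $\beta\in\{\chi,\varphi_i\chi\}$, the divergence
theorem therefore gives
\[
\sum_{j\ne i}\mathbf n_{ij}\int_{F_{ij}}\beta=\int_{V_i}\nabla\beta,\qquad
\sum_{j\ne i}\frac{a_{ij}}2\int_{F_{ij}}\chi=\int_{V_i}\operatorname{div}\bigl((u-u_i)\chi\bigr)
\le\Omega_i .
\]
By Taylor's formula, $(g_j-g_i)/a_{ij}$ differs from $\langle\nabla g(u_i),\mathbf n_{ij}\rangle$ by at
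most $\Lip(\nabla g)a_{ij}/2$. Since $|\beta|\le\sqrt2\chi$ and
$\|\nabla\beta\|\le\chi+\sqrt2\|\nabla\chi\|$, we conclude that
\begin{equation}\label{eq:cell}
|L_i(g,\beta)|\le\|\nabla g(u_i)\|\,\Omega_i+\sqrt2\Lip(\nabla g)\,\Omega_i\le\sqrt2\,[g]\,\Omega_i .
\end{equation}
Put $\|f\|_*=\sum_i|f_i|\Omega_i$. The Cauchy--Schwarz inequality and \eqref{eq:fisher} give
\begin{equation}\label{eq:star}
\|f\|_*\le(2+4\pi)\|f\|_\nu\le15\|f\|_\nu .
\end{equation}

\emph{Step 3: the discrete Dirichlet energy.}
Sum over ordered pairs. By symmetry and \eqref{eq:cell},
\begin{equation}\label{eq:energy}
\mathcal I(f):=\sum_{i\ne j}\frac{(f_j-f_i)^2}{a_{ij}}\int_{F_{ij}}\chi
=-2\sum_if_iL_i(f,\chi)\le2\sqrt2\,\|f\|_*[f].
\end{equation}

\emph{Step 4: the product rule.}
Let $Z=\|f\|_*[g]+[f]\|g\|_*$. The first sum in \eqref{eq:var} has modulus at most $Z/2$, because
$\omega_i\le\Omega_i/2$. In the second sum, expand
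\[
f_jg_j-f_ig_i=f_i(g_j-g_i)+g_i(f_j-f_i)+(f_j-f_i)(g_j-g_i).
\]
By \eqref{eq:cell}, the first two terms contribute at most $\sqrt2Z$. By the Cauchy--Schwarz inequality
and \eqref{eq:energy}, the third contributes at most
\[
\sqrt2\sqrt{\mathcal I(f)\mathcal I(g)}\le4\sqrt{\|f\|_*[g]\cdot[f]\|g\|_*}\le2Z .
\]
The total is at most $4Z$, and \eqref{eq:star} gives \eqref{eq:vor}.
\end{proof}

\section{Appendix: Proof of the Lower Bounds in Section 5}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
The vector $v_N$ is linear in $z$, so we may assume that $E=1$, and that $\zeta_1=1$ in case (2). We
use the horizontal coordinate $\sigma=ns$ and stay in the first knot interval $0\le\sigma\le1$. A
horizontal displacement $\eta$ in this coordinate has $\ell_\infty$ length $\eta m/n$ in the original
coordinates. By \eqref{eq:spline}, $|\partial_\sigma S_v|\le3\sqrt2\|v\|$. Note that $M_j\ge M/(2J)$.

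By Lagrange interpolation, there is an absolute constant $c_0\ge1$ such that every cubic $g$ satisfies
\begin{equation}\label{eq:markov}
\max_{[0,\eta]}|g'|\le\frac{c_0}\eta\max_{0\le i\le3}|g(i\eta/3)|\qquad(\eta>0).
\end{equation}
Set $A=(192c_0J/\rho^2)^2$ in case (1) and $A=576$ in case (2).

\emph{Step 1: the range $T<8JA$.}
Choose $j$ with $|\zeta_j|=1$. Let $D'$ have all its points at $\sigma=1$, and obtain $D$ by moving the
points of the $j$th line to $\sigma=0$. Put $b=\bb(0,t_j)$, so that $1/4\le\|b\|^2\le1$. This row is
orthogonal to all rows with $\sigma=1$. Hence $\langle b,v_N(D')\rangle=0$, while \eqref{eq:iter} gives
\begin{equation}\label{eq:single}
|\langle b,v_N(D)\rangle|=1-\bigl(1-M_j\|b\|^2/C\bigr)^N\ge1-\exp\bigl(-T/(8J)\bigr).
\end{equation}
The right side is $\gtrsim T$ in this range, and $\oW_p(D,D')\le M^{1/p}m/n$. Since $\kappa\le8JA$, we
get $C_{opt}\gtrsim(n/m)\Lambda_p$, which proves both claims.

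\emph{Step 2: parameters for $T\ge8JA$.}
Let $K=\lfloor M/(4J)\rfloor$ if $p\ge2$, and $K=\lceil AM/T\rceil$ if $p<2$. Since $M\ge8J$, in both
cases $AM/T\le K\le M/(4J)$. Thus
\[
4K\le M_j\quad\text{for all }j,\qquad \eta:=\sqrt{AM/(KT)}\le1 .
\]
We have $K\ge M/(8J)$ if $p\ge2$, and $K\le2AM/\kappa$ if $p<2$. Consequently
\[
\frac1{K^{1/p}\eta}=\sqrt{\frac T{AM}}\;K^{1/2-1/p}\gtrsim\Gamma_p .
\]
Here $\Lambda_p=\sqrt T\,\Gamma_p$. It therefore suffices to find PDs $D,D'$ that differ by moving at
most $4K$ points horizontally by at most $\eta$, such that $\|v_N-v_N'\|\gtrsim\sqrt T$ in case (1) and
$\|v_N-v_N'\|\gtrsim1$ in case (2). Denote their fitted splines by $S$ and $S'$, as functions of
$(\sigma,t)$.

\emph{Step 3: case (1).}
Let $\varepsilon=48J/(\rho\sqrt T)$. Then $\eta=4c_0\varepsilon\rho^{-1}\sqrt{M/K}\ge\varepsilon$. In
$D$, place all points of the $j$th line at
\[
\sigma_j=\varepsilon(2+\zeta_j)/3\in(0,\varepsilon].
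\]
The function $3\sigma/\varepsilon-2$ interpolates the data. At most $16J$ basis functions are nonzero
at some point of $D$, and its coefficients $3n\bar s_i/\varepsilon-2$ on them have modulus at most
$6/\varepsilon$. Discarding the other coefficients gives $z=Bw$ with $\|w\|\le24\sqrt J/\varepsilon$.
By Lemma~\ref{lem:spec}(3), $\|r_N\|^2\le M\|w\|^2/(2T)$. Each residual occurs at least $M/(2J)$ times,
so for every $j$,
\[
|S(\sigma_j,t_j)-\zeta_j|\le\sqrt{J/T}\,\|w\|\le\frac{24J}{\varepsilon\sqrt T}=\frac\rho2 .
\]
Since $S(0,\cdot)\in\Sp$, there is a $j$ with $|S(0,t_j)-\zeta_j|\ge\rho$. The mean value theorem gives
$\sigma^*\in[0,\varepsilon]$ with
\[
|\partial_\sigma S(\sigma^*,t_j)|\ge\rho/(2\varepsilon).
\]
To form $D'$, move $K$ points of this line to each of the positions $\sigma=0,\eta/3,2\eta/3,\eta$. By
Lemma~\ref{lem:spec}(2), $\|B'v_N'\|\le\sqrt M$, so $|S'|\le\sqrt{M/K}$ at these four positions. Now
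\eqref{eq:markov} gives
\[
|\partial_\sigma S'(\sigma^*,t_j)|\le c_0\sqrt{M/K}\,/\eta=\rho/(4\varepsilon).
\]
Hence $\|v_N-v_N'\|\ge\rho/(12\sqrt2\,\varepsilon)\gtrsim\sqrt T$.

\emph{Step 4: case (2).}
Let $D$ have all its points at $(0,t_1)$. Then $v_N$ is a multiple of $\bb(0,t_1)$, so
$S(\sigma,t_1)=\vartheta(1-\sigma)^3$. The computation in \eqref{eq:single} gives $\vartheta\ge1/2$.
Therefore
\[
S(0,t_1)-S(\eta,t_1)\ge\eta/2 .
\]
Form $D'$ by moving $K$ points to $\sigma=\eta$. Then $z'=B'w$ for a vector $w$ with at most $16$
entries equal to one and the others zero. By Lemma~\ref{lem:spec}(3), $\|r_N'\|^2\le8M/T$. Both
positions carry at least $K$ points, so
\[
|S'(0,t_1)-S'(\eta,t_1)|\le2\sqrt{8M/(KT)}\le\eta/4 .
\]
Thus $|\partial_\sigma(S-S')|\ge1/4$ at some point, and $\|v_N-v_N'\|\ge1/(12\sqrt2)$.
\end{proof}

\end{document}
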